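\documentclass[letterpaper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb, cite, mathtools, url}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cX}{\mathcal{X}}

\title{Optimality of Envy-Cycle Procedure for EFX Allocation\\of at Most Quadratically Many Commonly Ranked Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding an EFX (envy-free up to any item) allocation of $m$ indivisible items to $n$ agents who rank the items in the same known order.
The envy-cycle procedure solves it for all monotone valuations that are responsive to the ranking, and its running time has been reduced from $\mathrm{O}(mn^3)$ to $\mathrm{O}(mn^2)$ and recently to $\mathrm{O}(mn)$.
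We prove that when $3n \le m = \mathrm{O}(n^2)$, no algorithm for these valuations is asymptotically faster, whether or not it is based on envy cycles.
More precisely, for $n \ge 16$ and $m \ge 3n$, every randomized algorithm needs $\Omega(n \cdot \min\{m, n^2\})$ value queries, even for responsive weighted coverage valuations, although a solution can be verified with $n^2$ queries.
For additive valuations that are read one item at a time, we obtain a tight bound of $\Omega(mn)$ for all $n \ge 4$ and $m \ge 2n$.
\end{abstract}

\section{Introduction}
The envy-cycle procedure of Lipton et al.~\cite{Lipton2004} is a basic tool in the fair division of indivisible items.
For $n$ agents with monotone valuations on $m$ items, it finds an \emph{EF1 (envy-free up to one item)} allocation, and the original analysis bounds its running time by $\mathrm{O}(mn^3)$.
Morita, Shiroshita, Yamaguchi, and Yokoi~\cite{MSYY2024} obtained an $\mathrm{O}(mn^2)$-time variant from their primal-dual update for the assignment problem, and Suksompong~\cite{Suksompong2026} recently gave an $\mathrm{O}(mn)$-time implementation.

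We focus on the situation in which all the agents rank the items in the same known order.
Here the procedure achieves the stronger guarantee of \emph{EFX (envy-freeness up to any item)} \cite{BK2020, PR2020}, and this is one of the two problems accelerated in \cite[Section~4]{MSYY2024}.
The guarantee is usually stated for additive valuations, but its proof only uses that they are monotone and \emph{responsive}, i.e., that replacing an item with a higher-ranked one never decreases the value of a bundle.
We ask whether the sequence of improvements can continue below $mn$, possibly by an entirely different algorithm.

The known lower bounds do not answer this question.
Suksompong~\cite{Suksompong2026} showed that a deterministic algorithm needs $\Omega(mn)$ value queries if its output must be obtainable by the envy-cycle procedure.
For $m \ge 2n$, however, any allocation that balances the bundle sizes is EFX in his instances, so their difficulty lies in imitating the procedure.
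Bounds that only require a fair output include $\Omega(n^2)$ for EF1 with $n < m < 2n$ \cite{Suksompong2026}, $\Omega(n^2)$ for EFX with $n < m \le n + 4$ \cite{CWW2026}, and $\Omega(m)$ for EFX with two additive agents \cite{OPS2021}; these concern deterministic algorithms that are given no common ranking.\footnote{Without responsiveness, EFX requires exponentially many value queries even for two identical submodular agents \cite{PR2020}. In the other direction, an EF1 allocation for additive valuations can be found with a number of value queries polynomial in $n$ and $\log m$ \cite{DI2026, LLTZ2026}, so the $\mathrm{O}(mn)$ queries of the envy-cycle procedure can be far from optimal.}

In this paper, we prove that every randomized algorithm for finding an EFX allocation under responsive valuations needs $\Omega(n \cdot \min\{m, n^2\})$ value queries, where $n \ge 16$ and $m \ge 3n$.
Hence, the envy-cycle procedure is optimal among all algorithms for this problem when $3n \le m = \mathrm{O}(n^2)$.
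The bound remains valid for responsive weighted coverage (and hence submodular) valuations.
For general responsive valuations, it also holds for every multiplicative approximation of EFX.

A given allocation can be tested with $n^2$ queries, so a bound of order $n^3$ cannot be obtained by counting the values needed to certify the output.
Instead, we force the algorithm to solve $\Theta(\min\{m/n, n\})$ search problems of size $\Theta(n^2)$.
The items are divided into rounds, each of which has one item too few, so that some bundle falls behind in every round.
Only one bundle can fall behind without destroying EFX, and it is known only to a hidden pair of agents.
The main difficulty is that, by monotonicity, a high value hidden in one round persists in later rounds, where a single scan of all the agents and bundles could expose all the hidden values at once.
We avoid this by requiring a bundle that has fallen behind to stay one item \emph{ahead} afterwards; as a result, each query is informative for at most two rounds.

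We also treat additive valuations given as an $n \times m$ table with sorted rows.
Although the rows are sorted, every randomized algorithm must read $\Omega(mn)$ entries for all $n \ge 4$ and $m \ge 2n$.\footnote{In a similar model, where the rankings are known but need not be common, Filos-Ratsikas et al.~\cite{FKV2026} showed that a constant-factor approximation of EFX needs $\Omega(\log m / \log\log m)$ queries per agent.}
This determines the time complexity of the EFX problem in \cite{MSYY2024} for this input format.

Section~\ref{sec:preliminaries} introduces the query models and recalls the upper bound.
Section~\ref{sec:value} proves the lower bound for value queries and extends it to other formulations.
Section~\ref{sec:additive} deals with additive valuations given as a table.

\section{Preliminaries}\label{sec:preliminaries}
We write $[k] \coloneqq \{1, 2, \dots, k\}$, where $[0] = \emptyset$.
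The agents form the set $N = [n]$ and the items form the set $M = [m]$, where an item with a smaller index is ranked higher.
A \emph{bundle} is a subset of $M$.
For a nonempty bundle $X$, let $X^- \coloneqq X \setminus \{\max X\}$ be the bundle without its lowest-ranked item.
Note that
\begin{equation}\label{eq:minus}
|X^- \cap [k]| = \min\{|X \cap [k]|,\ |X| - 1\} \quad (k \in M).
\end{equation}

The preference of agent $i$ is given by a \emph{valuation} $v_i \colon 2^M \to \RR_{\ge 0}$ with $v_i(\emptyset) = 0$.
The following condition adapts the notion of responsive preferences (cf.~\cite{Roth1985}) to the common ranking, and includes monotonicity.

\begin{definition}\label{def:responsive}
A valuation $v$ is \emph{responsive} if $v(X) \ge v(Y)$ whenever $X \supseteq Y$, and $v(X \cup \{k\}) \ge v(X \cup \{k'\})$ whenever $k, k' \in M \setminus X$ and $k < k'$.
\end{definition}

For example, an \emph{additive} valuation $v_i(X) = \sum_{k \in X} v_{i,k}$ is responsive if and only if $v_{i,1} \ge v_{i,2} \ge \dots \ge v_{i,m} \ge 0$.
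We write $X \succeq Y$ if $|X \cap [k]| \ge |Y \cap [k]|$ for every $k \in M$.
Both comparisons in Definition~\ref{def:responsive} are instances of this relation, so $v$ is responsive if $X \succeq Y$ implies $v(X) \ge v(Y)$.

An \emph{allocation} is a partition $\cX = (X_i)_{i \in N}$ of the whole set $M$ into possibly empty bundles, where agent $i$ is the \emph{owner} of $X_i$.
It is \emph{EFX} \cite{CKMPSW2019, PR2020} if $v_i(X_i) \ge v_i(X_{i'} \setminus \{k\})$ for all $i, i' \in N$ and $k \in X_{i'}$.
For responsive valuations, the right-hand side is maximized by $k = \max X_{i'}$, and hence EFX is equivalent to
\begin{equation}\label{eq:EFX}
v_i(X_i) \ge v_i(X_{i'}^-) \quad (i, i' \in N,\ X_{i'} \neq \emptyset).
\end{equation}
The case $i = i'$ is automatic, so this condition involves at most $n^2$ values.

A \emph{value query} $(i, X)$ returns $v_i(X)$ in unit time, and it is called an \emph{item query} if $|X| = 1$.
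We say that a randomized algorithm \emph{finds an EFX allocation with $q$ queries} for a class of instances if, on every instance in the class, it makes at most $q$ queries in expectation and outputs an EFX allocation with probability at least $2/3$.
The queries may be adaptive, and the computation between them is unrestricted.

The envy-cycle procedure starts with empty bundles and handles the items in a prescribed order.
Agent $i$ \emph{envies} a bundle $X$ if she values it strictly more than her current bundle.
In each step, the procedure either adds the next item to a bundle that nobody envies, or takes a cyclic sequence of agents, each envying the bundle of the next, and gives each of them that bundle.
At least one of the two operations is possible until all the items have been distributed.

\begin{theorem}[Suksompong~{\cite[Theorem~1 and the remark after Corollary~2]{Suksompong2026}}]\label{thm:upper}
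For monotone valuations and any prescribed order of the items, an outcome of the envy-cycle procedure can be computed deterministically in $\mathrm{O}(mn)$ time using value queries.
For additive valuations, item queries suffice.
\end{theorem}

Suppose that the order is $1, 2, \dots, m$, and let $X$ be a nonempty bundle in the outcome.
Nobody envied $X^-$ when the item $\max X$ was added to it, and the value of an agent's own bundle never decreases.
Thus, \eqref{eq:EFX} holds; this is the argument used for additive valuations in \cite{BK2020, PR2020}.
Consequently, an EFX allocation for responsive valuations always exists and can be found in $\mathrm{O}(mn)$ time.

\section{Lower Bound against Value Queries}\label{sec:value}
This section is devoted to the bound $\Omega(n \cdot \min\{m, n^2\})$, and we assume $n \ge 16$ and $m \ge 3n$ throughout.
We prove it for responsive valuations in Section~\ref{sec:responsive}, and transfer it to weighted coverage valuations and to approximate EFX in Section~\ref{sec:other}.

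\subsection{Responsive Valuation Case}\label{sec:responsive}
Our construction has two parts.
The first $2n$ items attach distinct labels to the bundles, and the remaining items encode a secret in terms of these labels.

For a bundle $X$, let $s(X)$ be the sum of its two smallest elements, where $s(X) \coloneqq \infty$ if $|X| \le 1$.
We call $X$ \emph{poor} if $s(X) > 2n + 1$, \emph{labeled} if $s(X) = 2n + 1$, and \emph{rich} if $s(X) < 2n + 1$.
The \emph{label} of a labeled bundle $X$ is $\min X \in [n]$.

Let $T$ be the largest integer such that $T \le n/4$ and $(T + 2)n + T - 2 \le m$.
We have $T \ge 1$, and either $T = \lfloor n/4 \rfloor \ge n/5$ or $m < (T + 3)n + T - 1 \le 5Tn$.
Hence,
\begin{equation}\label{eq:T}
T \ge \frac{\min\{m, n^2\}}{5n}.
\end{equation}
For $t \in [T]$, \emph{round $t$} ends with the item $\tau_t \coloneqq (t + 2)n + t - 2$, and we set $\tau_{T+1} \coloneqq m \ge \tau_T$.
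A bundle is normally expected to have two items for its label and one item per round, so we define its \emph{excess} by
\[e_t(X) \coloneqq |X \cap [\tau_t]| - (t + 2) \quad (t \in [T + 1]).\]
Every allocation $(X_i)_{i \in N}$ satisfies
\begin{equation}\label{eq:sum}
\sum_{i \in N} e_t(X_i) = t - 2 \quad (t \in [T]).
\end{equation}

For each $r \in [T]$, we also consider an exceptional schedule, in which a bundle is one item behind in round $r$ and one item ahead afterwards:
\[\delta_r(t) \coloneqq \begin{cases}
0 & (t < r),\\
-1 & (t = r),\\
1 & (t > r).
\end{cases}\]
The following quantities measure how long a bundle keeps up with each schedule:
\begin{align*}
\ell(X) &\coloneqq \max\{\, t \in \{0, 1, \dots, T + 1\} \mid e_u(X) \ge 0 \text{ for all } u \in [t] \,\},\\
\ell_r(X) &\coloneqq \max\{\, t \in \{0, 1, \dots, T\} \mid e_u(X) \ge \delta_r(u) \text{ for all } u \in [t] \,\}.
\end{align*}
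Finally, for $p \in [\lfloor n/2 \rfloor]$, we refer to the agents $2p - 1$ and $2p$ as \emph{pair $p$}.
If $n$ is odd, agent $n$ belongs to no pair.
All the notions so far depend only on $n$ and $m$.

\begin{definition}\label{def:hard}
A \emph{secret} is a sequence $((p_r, j_r))_{r \in [T]}$, where $p_1, \dots, p_T \in [\lfloor n/2 \rfloor]$ are distinct and $j_1, \dots, j_T \in [n]$ are distinct.
For an agent $i$ and a labeled bundle $X$, we set
\[g_i(X) \coloneqq \max\{2\ell(X),\ 2\ell_r(X) + 1\}\]
if there is a (necessarily unique) $r \in [T]$ such that $i$ belongs to pair $p_r$, the label of $X$ is $j_r$, and $\ell_r(X) \ge r$.
Otherwise, we set $g_i(X) \coloneqq 2\ell(X)$.
The \emph{hard instance} for this secret consists of the valuations
\[f_i(X) \coloneqq \begin{cases}
0 & (X = \emptyset),\\
m + 1 - \min X & (X \text{ is nonempty and poor}),\\
m + 1 + g_i(X) & (X \text{ is labeled}),\\
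m + 2T + 3 & (X \text{ is rich}).
\end{cases}\]
\end{definition}

\begin{lemma}\label{lem:responsive}
Every valuation $f_i$ in a hard instance is responsive.
\end{lemma}

\begin{proof}
As $0 \le g_i \le 2T + 2$, a labeled bundle is worth more than any poor one and at most as much as any rich one.
Suppose that $X \succeq Y \neq \emptyset$.
For each $h \le |Y|$, the $h$-th smallest element of $X$ exists and is at most that of $Y$.
In particular, $\min X \le \min Y$ and $s(X) \le s(Y)$, which gives $f_i(X) \ge f_i(Y)$ unless both bundles are labeled.

If both are labeled, then $s(X) = s(Y)$ forces their two smallest elements to coincide, so they have the same label.
Since $e_t(X) \ge e_t(Y)$ for every $t$, we have $\ell(X) \ge \ell(Y)$ and $\ell_r(X) \ge \ell_r(Y)$ for every $r$.
Hence, $g_i(X) \ge g_i(Y)$.
\end{proof}

The next two lemmas show that every EFX allocation reveals $j_1, \dots, j_T$, no matter how it was computed.

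\begin{lemma}\label{lem:label}
In any EFX allocation for a hard instance, all the bundles are labeled, and each $j \in [n]$ is the label of exactly one bundle.
\end{lemma}

\begin{proof}
Since $m > n$, some bundle $B$ has at least two items.
Everyone has a positive value for $B^-$, so no bundle is empty by \eqref{eq:EFX}.

Suppose that there is a poor bundle, and take a poor bundle $D$ for which $x \coloneqq \min D$ is as large as possible.
Its owner values it at $m + 1 - x$.
Consider any other bundle $B$.
If $|B| = 1$, then $B$ is poor, and its item is smaller than $x$.
If $|B| \ge 2$, then \eqref{eq:EFX} for the owner of $D$ implies that $B^-$ is poor and $\min B > x$.
By the choice of $D$, the bundle $B$ itself is not poor.
Thus $s(B) \neq s(B^-)$, which means $|B| = 2$, and $s(B) \le 2n + 1$ gives $B \subseteq \{x + 1, \dots, 2n - x\}$.

It follows that the items $1, \dots, x - 1$ form singleton bundles, and hence $x \le n$.
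The item $2n + 1 - x$ is then larger than both $x$ and $2n - x$, so it can only belong to $D$.
This yields $s(D) \le 2n + 1$, a contradiction.

We have shown that $s(B) \le 2n + 1$ for all the $n$ bundles $B$.
The total of these values is a sum of $2n$ distinct positive integers, and is therefore at least $n(2n + 1)$.
Hence, all the bundles are labeled, and their labels are distinct because they are disjoint.
\end{proof}

For each label $j \in [n]$ and $t \in [T]$, define the \emph{target} by $\delta^j(t) \coloneqq \delta_r(t)$ if $j = j_r$, and by $\delta^j(t) \coloneqq 0$ if $j \notin \{j_1, \dots, j_T\}$.

\begin{lemma}\label{lem:schedule}
In any EFX allocation for a hard instance, the bundle $B_j$ with label $j$ satisfies $e_t(B_j) = \delta^j(t)$ for all $j \in [n]$ and $t \in [T]$.
In particular, $j_r$ is the label of the unique bundle whose excess in round $r$ is $-1$.
\end{lemma}

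\begin{proof}
Suppose not, and let $t$ be the first round in which some bundle deviates from its target.
In round $t$, the labels $j_1, \dots, j_{t-1}$ have target $1$, the label $j_t$ has target $-1$, and the others have target $0$.
The targets thus sum to $t - 2$.
By \eqref{eq:sum}, there are a bundle $D$ whose excess in round $t$ is below its target and a bundle $B$ whose excess in round $t$ is above its target.

We first bound the value of $D$.
If its label is $j_r$ for some $r < t$, then $e_r(D) = -1$ by the choice of $t$.
Otherwise, its target in round $t$ is at most $0$, and so $e_t(D) < 0$.
In both cases, $\ell(D) \le t - 1$.
Moreover, if its label is $j_r$ for some $r \in [T]$, then $e_t(D) < \delta_r(t)$ gives $\ell_r(D) \le t - 1$.
Hence, $g_i(D) \le 2t - 1$ for every agent $i$.
To contradict \eqref{eq:EFX} for the owner of $D$, it now suffices to find a bundle $C$ in the allocation such that
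\begin{equation}\label{eq:goal}
C^- \text{ is labeled and } \ell(C^-) \ge t,
\end{equation}
since every agent $i$ then has $g_i(C^-) \ge 2t$.

We next examine $B$, whose label we denote by $j$.
The number $b_u \coloneqq u + 2 + \delta^j(u)$ is at least $2$ and is nondecreasing in $u \in [T]$.
We have $|B \cap [\tau_u]| \ge b_u$ for all $u \in [t]$ and $|B| \ge b_t + 1 \ge 3$.
Hence, $B^-$ also has label $j$, and \eqref{eq:minus} gives
\begin{equation}\label{eq:Bminus}
e_u(B^-) \ge \delta^j(u) \quad (u \in [t]).
\end{equation}
If $j \notin \{j_1, \dots, j_t\}$, then the right-hand side is $0$ for all $u \in [t]$, and $C = B$ satisfies \eqref{eq:goal}.

Finally, suppose that $j = j_r$ for some $r \le t$.
By \eqref{eq:Bminus}, we have $\ell_r(B^-) \ge t \ge r$, so $g_i(B^-) \ge 2t + 1$ for both agents $i$ of pair $p_r$.
Choose such an agent $i$ who does not own $B$, and let $C$ be her bundle.
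The label of $C$ is not $j_r$, and pair $p_r$ appears only once in the secret; hence, $g_i(C) = 2\ell(C)$.
Now \eqref{eq:EFX} gives $2\ell(C) \ge 2t + 1$, that is, $\ell(C) \ge t + 1$.
Thus, $|C| \ge t + 3$ and $|C \cap [\tau_u]| \ge u + 2$ for all $u \in [t]$, and $C$ satisfies \eqref{eq:goal} by \eqref{eq:minus}.
\end{proof}

We now show that a single query reveals little.
For $r \in [T]$, we call a query $(i, X)$ an \emph{$r$-query} if $X$ is labeled and $r \in \{\ell(X), \ell(X) + 1\}$, and we call $(\lceil i/2 \rceil, \min X)$ its \emph{guess}.
These notions do not depend on the secret, and each query is an $r$-query for at most two values of $r$.
Let $f_i^{-r}$ be the valuation obtained from Definition~\ref{def:hard} by ignoring the entry $(p_r, j_r)$, where the other entries keep their indices.

\begin{lemma}\label{lem:hide}
If $f_i(X) \neq f_i^{-r}(X)$, then $(i, X)$ is an $r$-query with guess $(p_r, j_r)$.
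\end{lemma}

\begin{proof}
By Definition~\ref{def:hard}, the two values differ only if $i$ belongs to pair $p_r$, the bundle $X$ has label $j_r$, and $t \coloneqq \ell_r(X)$ satisfies $t \ge r$ and $2t + 1 > 2\ell(X)$.
From $t \ge r$, we obtain $e_u(X) \ge 0$ for all $u < r$, and hence $\ell(X) \ge r - 1$.

It remains to exclude $\ell(X) \ge r + 1$.
In that case, $t \ge \ell(X) > r$.
We then have $e_u(X) \ge 0$ for $u \le r$ by the definition of $\ell(X)$, and $e_u(X) \ge 1$ for $r < u \le t$ by that of $\ell_r(X)$.
Furthermore, $e_{t+1}(X) \ge e_t(X) - 1 \ge 0$.
Thus $\ell(X) \ge t + 1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n \ge 16$ and $m \ge 3n$.
If a randomized algorithm finds an EFX allocation with $q$ value queries for responsive valuations, or even just for the hard instances, then
\[q \ge \frac{n \cdot \min\{m, n^2\}}{640}.\]
\end{theorem}

\begin{proof}
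By Lemma~\ref{lem:responsive}, it suffices to consider the hard instances.
Choose a secret uniformly at random, independently of the random bits of the algorithm, and run the algorithm on the resulting instance.
We call this the \emph{actual run}, and let $Q_r$ be the number of its $r$-queries.
Since $\sum_{r \in [T]} \mathbb{E}[Q_r] \le 2q$, we can fix $r$ with $\mathbb{E}[Q_r] \le 2q/T$.
Put $h \coloneqq 6q/T$, and let $\mathcal{E}$ be the event that the output is EFX and $Q_r \le h$.
By Markov's inequality, $\Pr[\mathcal{E}] \ge 2/3 - 1/3 = 1/3$.

To bound this probability from above, condition on the random bits and on all the entries of the secret except the $r$-th one.
Then $(p_r, j_r)$ is uniformly distributed on $P \times J$, where $P$ and $J$ are the sets of pairs and labels not used by the other entries, respectively.
As $T \le n/4$, we have
\[|P| = \lfloor n/2 \rfloor - T + 1 \ge \frac{n}{4}, \qquad |J| = n - T + 1 \ge \frac{3n}{4}.\]
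Consider the (possibly infinite) \emph{reference run}, in which the algorithm uses the same random bits and each query $(i, X)$ is answered with $f_i^{-r}(X)$.
This run does not depend on $(p_r, j_r)$.
Let $G$ be the set of guesses of its first $\lfloor h \rfloor$ $r$-queries, or of all its $r$-queries if there are fewer.

Suppose that $\mathcal{E}$ occurs and $(p_r, j_r) \notin G$.
We claim that the two runs coincide.
Otherwise, consider the first query that receives different answers in them.
By Lemma~\ref{lem:hide}, it is an $r$-query with guess $(p_r, j_r)$.
Since $Q_r \le h$ and the runs agree up to this query, it is among the first $\lfloor h \rfloor$ $r$-queries of the reference run, which contradicts $(p_r, j_r) \notin G$.

Thus, the reference run halts, and its output is EFX for the actual instance.
By Lemma~\ref{lem:schedule}, this fixed output can be EFX for at most one value of $j_r \in J$.
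The conditional probability of $\mathcal{E}$ is therefore at most
\[\frac{|G|}{|P||J|} + \frac{1}{|J|} \le \frac{16h}{3n^2} + \frac{4}{3n} \le \frac{32q}{Tn^2} + \frac{1}{12}.\]
By averaging, the same bound holds for $\Pr[\mathcal{E}]$.
Hence $q \ge Tn^2/128$, and \eqref{eq:T} completes the proof.
\end{proof}

Together with Theorem~\ref{thm:upper} and the discussion following it, we obtain the exact order of the complexity.

\begin{corollary}\label{cor:tight}
For $n \ge 16$ and $3n \le m = \mathrm{O}(n^2)$, both the time and the number of value queries needed to find an EFX allocation for responsive valuations are $\Theta(mn)$, with or without randomization.
\end{corollary}

\subsection{Other Formulations}\label{sec:other}
The valuations $f_i$ have strong complementarities and many zero marginal values.
We show that neither is essential, by reshaping the values so that every strict preference is preserved.
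It is known that strictly monotone preferences can be given submodular representations (cf.~\cite{CE2009}).
We use an explicit transformation of this kind, because each new value must be computable from a single query.

A valuation $v$ is a \emph{weighted coverage} valuation if there are weights $w(Y) \ge 0$ $(Y \subseteq M)$ such that $v(X) = \sum_{Y \colon Y \cap X \neq \emptyset} w(Y)$ for every bundle $X$.
Such a valuation is monotone and submodular.

\begin{theorem}\label{thm:coverage}
For $n \ge 16$ and $m \ge 3n$, the bound in Theorem~\ref{thm:main} also holds for responsive weighted coverage valuations in which every marginal value is positive.
\end{theorem}

\begin{proof}
Given a hard instance, put $\varepsilon \coloneqq 1/(2m)$ and define
\[F_i(X) \coloneqq (m + 1) f_i(X) + |X|, \qquad v_i(X) \coloneqq 1 - \varepsilon^{F_i(X)}.\]
The function $F_i$ is responsive, vanishes on $\emptyset$, and increases by at least $1$ whenever an item is added.
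Hence, $v_i$ is a responsive valuation with positive marginal values.

To see that it is a weighted coverage valuation, let $\varphi(Y) \coloneqq \varepsilon^{F_i(M \setminus Y)}$ and
\[w(Y) \coloneqq \sum_{Z \subseteq Y} (-1)^{|Y \setminus Z|} \varphi(Z) \quad (Y \subseteq M).\]
For $Z \subseteq Y$, we have $\varphi(Z) \le \varepsilon^{|Y \setminus Z|} \varphi(Y)$, and so
\[w(Y) \ge \varphi(Y) \Bigl(1 - \sum_{Z \subsetneq Y} \varepsilon^{|Y \setminus Z|}\Bigr) = \varphi(Y)\bigl(2 - (1 + \varepsilon)^{|Y|}\bigr) > 0.\]
M\"obius inversion gives $\varphi(Y) = \sum_{Z \subseteq Y} w(Z)$, and hence
\[v_i(X) = \varphi(M) - \varphi(M \setminus X) = \sum_{Y \colon Y \cap X \neq \emptyset} w(Y).\]

Since $f_i(X) < f_i(Y)$ implies $v_i(X) < v_i(Y)$, any EFX allocation for $(v_i)_{i \in N}$ is EFX for $(f_i)_{i \in N}$.
A query to $v_i$ is answered with one query to $f_i$, so Theorem~\ref{thm:main} applies.
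\end{proof}

For $0 < \alpha \le 1$, an allocation is \emph{$\alpha$-EFX} \cite{PR2020} if $v_i(X_i) \ge \alpha \cdot v_i(X_{i'} \setminus \{k\})$ for all $i, i' \in N$ and $k \in X_{i'}$.

\begin{theorem}\label{thm:approx}
For $n \ge 16$, $m \ge 3n$, and any $\alpha \in (0, 1]$, the bound in Theorem~\ref{thm:main} also holds for finding an $\alpha$-EFX allocation for responsive (not necessarily submodular) valuations.
\end{theorem}

\begin{proof}
Given a hard instance, define the responsive valuations $v_i(X) \coloneqq (2/\alpha)^{f_i(X)} - 1$.
As $f_i$ is integer-valued, $f_i(X) < f_i(Y)$ implies $v_i(Y) > (2/\alpha) v_i(X)$, and hence $v_i(X) < \alpha \cdot v_i(Y)$.
Thus, any $\alpha$-EFX allocation for $(v_i)_{i \in N}$ is EFX for $(f_i)_{i \in N}$, and the queries are simulated one for one as before.
\end{proof}

\begin{remark}
The hardness is specific to EFX.
For responsive valuations, dealing out the items $1, 2, \dots, m$ to the agents in cyclic order gives an EF1 allocation without any query.
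Indeed, after the best item is removed from any bundle, the remaining items can be matched to distinct higher-ranked items in any other bundle.
\end{remark}

\section{A Tight Bound for Additive Valuations in Table Form}\label{sec:additive}
We now turn to additive valuations with $v_{i,1} \ge v_{i,2} \ge \dots \ge v_{i,m} \ge 0$ for every $i \in N$, where the input is the table $(v_{i,k})$ and is read by item queries.
In this model, a simpler argument works with no upper limit on $m$.
We construct an instance in which every EFX allocation is perfectly balanced, so that it is spoiled by a small increase of any one of $\Omega(mn)$ entries.

Let $n \ge 4$ and $m \ge 2n$, and put $K \coloneqq \lfloor (m - n)/2 \rfloor + 1 \ge 3$ and $W \coloneqq \sum_{t \in [K]} 3^{K-t}$.
In the \emph{base instance}, all the agents have the following valuation.
The first $n - 2$ items, called \emph{large}, have value $W$.
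They are followed by $K$ \emph{blocks} of two items each, where both items of block $t$ have value $3^{K-t}$.
If $m - n$ is odd, there is one more item, whose value is $0$.
The total value is $nW$.

\begin{lemma}\label{lem:base}
In any EFX allocation for the base instance, every bundle has value $W$, and there are two bundles each of which contains one item of every block.
\end{lemma}

\begin{proof}
Deleting the item of value $0$ preserves EFX, so we may assume that there is no such item.
If a bundle contains a large item and another item, then its value exceeds $W$, and EFX forces every other bundle to have value at least $W$.
This is impossible, as the total is $nW$.
Hence, the large items form singletons, and the remaining two bundles $A$ and $B$ share the blocks.

Suppose that some block is not split between $A$ and $B$.
Let $t$ be the first such block, and assume that it is contained in $A$.
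After one item of this block is removed, $A$ still has value at least $\sum_{u \le t} 3^{K-u}$, whereas the value of $B$ is at most
\[\sum_{u < t} 3^{K-u} + 2\sum_{t < u \le K} 3^{K-u} = \sum_{u \le t} 3^{K-u} - 1.\]
This contradicts EFX.
Thus, every block is split, and both $A$ and $B$ have value $W$.
\end{proof}

\begin{theorem}\label{thm:additive}
Let $n \ge 4$ and $m \ge 2n$.
If a randomized algorithm finds an EFX allocation with $q$ item queries for additive valuations satisfying $v_{i,1} \ge \dots \ge v_{i,m} \ge 0$ $(i \in N)$, then $q \ge mn/48$.
Hence, the time complexity of this problem with item queries is $\Theta(mn)$.
\end{theorem}

\begin{proof}
For $(i, t) \in N \times [K - 1]$, let $I_{i,t}$ be obtained from the base instance by increasing the value of agent $i$ for the first item of block $t$ by $2$.
Her row remains sorted, since $3^{K-t} + 2 \le 3^{K-t+1}$ and $3^{K-1} + 2 \le W$.

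Let $\cX$ be an EFX allocation for the base instance in which agent $i$ does not own this item.
By Lemma~\ref{lem:base}, in $I_{i,t}$ she values her own bundle at $W$ and the bundle containing this item at $W + 2$.
The latter also contains an item of block $K$, which has value $1$.
Hence, $\cX$ is not EFX for $I_{i,t}$.

Run the algorithm on the base instance, and independently choose $(i, t)$ uniformly at random.
With probability at least $\frac{2}{3} \cdot \frac{n-1}{n} \ge \frac{1}{2}$, the output is EFX for the base instance and agent $i$ does not own the first item of block $t$.
The entry changed in $I_{i,t}$ is read with probability at most $q/(n(K - 1))$.
If it is not read, the algorithm gives the same output on $I_{i,t}$ with the same random bits.
Since the algorithm fails on each $I_{i,t}$ with probability at most $1/3$, we obtain
\[\frac{1}{2} - \frac{q}{n(K - 1)} \le \frac{1}{3}.\]
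As $K - 1 \ge (m - n - 1)/2 \ge m/8$, this yields $q \ge mn/48$.
The matching upper bound is given by Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
Two cases are not settled by our results.
First, each round in Section~\ref{sec:responsive} uses up one label and one pair of agents, so the bound in Theorem~\ref{thm:main} stops growing at $\Theta(n^3)$; we do not know whether $\Omega(mn)$ value queries are necessary when $m$ is much larger than $n^2$.
Second, Theorem~\ref{thm:additive} concerns item queries only, since $n$ value queries detect the perturbation used in its proof.
Whether value queries allow an $\mathrm{o}(mn)$ bound for additive valuations with a common ranking is left open.
\end{remark}

\end{document}
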